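# The Advantage of Randomized Padding under Repeated Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server can pad each of its files once, or draw a new padding at every request. Against one observation, the randomized option can leak less. We study how much of this advantage remains when the attacker sees $k$ independent paddings of the same file, and each file may be padded within an interval of sizes.

If the secret is the file and $k\ge2$, the attacker's success probability against the best deterministic scheme is at most $1/(1-2^{1-k})$ times that against the best randomized one. This holds for all catalogs and access frequencies, and the constant is optimal over all choices of intervals. For Shannon leakage the difference is at most $(k+4)2^{1-k}$ bits. If the secret is the unique server that owns the file and $k\ge 2$, the factor is at most $8$.

Secrets that are merely correlated with the file behave differently. For every fixed $k$, the supremum of the factor is exactly $2$ under a common multiplicative padding bound. Under per-file bounds with $m$ admissible sizes it is $(\log^{(k)}m)^{1+o(1)}$, where $\log^{(k)}$ is the $k$-fold iterated logarithm.

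## I. Introduction

The subject of this paper is whether a server should randomize its padding when an observer can watch the same file being transferred several times.

Encryption does not hide the size of a file, so servers add padding, within limits imposed by bandwidth. In *per-object padding* (POP) each file has one padded size. In *per-request padding* (PRP) the size is drawn anew for each transfer. Simon, Petrui, Pinzón and Palamidessi [SPPP22] compute schemes of both kinds that minimize Rényi-min leakage, which measures the success of an attacker who makes one guess. In their experiments PRP gives the lower leakage.

That comparison concerns a single transfer. However, users reload pages and applications poll the same resource. Repetition reveals nothing new about a deterministic scheme, while it exposes the distribution behind a randomized one. A designer could anticipate this and choose the randomized scheme that is best against $k$ observations. The objective then ranges over $k$-tuples of sizes, and the known algorithms do not address it.

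We show that, when the secret is the file, there is little to gain from solving this problem. Whatever the intervals and frequencies, the optimal deterministic scheme is within a factor $4/3$ of every randomized scheme after three observations, and within $1\%$ after eight. We then consider other secrets. For the server that owns the file, two observations reduce the advantage to a constant. For a general secret, such as the website that pulled a shared package, no fixed number of observations does so under per-file bounds. Instead, each observation applies one more logarithm to the worst-case advantage.

## II. Related Works

The model is due to Reed and Reiter [RR21], who minimize Shannon leakage. The Rényi-min objective and the question of server identity come from [SPPP22]. Their POP algorithm places the most frequent file first and merges with it every file that can reach the same size. Our rounding procedure starts from this idea. Jain, Reed and Reiter [JRR24] design padding for sequences of dependent retrievals.

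Wu, Wagner and Suh [WWS20] prove that, for a broad class of padding costs, a mixture of two deterministic schemes is optimal for maximal leakage. They also note that deterministic schemes resist averaging attacks. Maximal leakage does not depend on the access frequencies. Once these are taken into account, randomization can win by an unbounded factor against one observation (Theorem 1). For a fixed channel, leakage under repetition converges at a rate given by the smallest Chernoff information between distinct rows [WWIS20]. That rate can be arbitrarily slow, so it gives no bound for schemes tuned to $k$.

For Shannon leakage and one observation, the comparison of POP with PRP is that of quantizer entropy with mutual information. The known general bounds have an additive term logarithmic in the information [PR71], [Kos26]. For intervals of equal length the gap is at most one bit (see [CH26]), and our upper bound of $2$ uses the same standard counting argument. To our knowledge, no earlier work determines the worst-case gap between POP and PRP for $k\ge2$.

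We borrow several techniques. The charging argument in Observation 4 resembles the analysis of random pivots in [ACN08], and Theorem 2 uses the scheduling rounding of [LST90], [ST93]. The recursion on common prefixes in both halves of Theorem 3 comes from the work of Bun, Nissim, Stemmer and Vadhan on private interior points [BNSV15]. Our lower bound cannot assume differential privacy, and it must exhibit one secret that defeats all deterministic schemes. The duality, maximal inequality and sampling steps of Section VI-B serve this purpose.

## III. Problem formalization

There are $n$ files, and the requested file $X$ equals $i$ with probability $p_i>0$. The admissible sizes are $z_1<\dots<z_m$, and we identify them with their indices. File $i$ may be padded to any size in its *range*, a nonempty interval $J_i=[l_i..r_i]$. Logarithms are in base $2$.

The ranges are *monotone* if the files can be ordered so that both $l_i$ and $r_i$ are non-decreasing. This is the case solved in [SPPP22], and it arises when every file may grow by a common factor $c$. Separate factors $c_i$ give arbitrary ranges. Ranges are arbitrary unless stated otherwise.

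A POP scheme is a function $f$ with $f(i)\in J_i$. A PRP scheme $Q$ gives each file a distribution $Q_i$ on $J_i$. The attacker knows the scheme and the frequencies, and can link $k$ transfers of one file. Under $Q$ the attacker sees $Y=(Y_1,\dots,Y_k)$, whose entries are independent with law $Q_X$ given $X$. Under $f$, all $k$ observations equal $f(X)$.

### A. Leakage functions

A *secret* $W$ is a finite random variable, jointly distributed with $X$, that affects the observations only through $X$. The probability of guessing it in one try is

$$V(W\mid Y)=\sum_y\max_w \mathbb P(W=w,Y=y).$$

Its Rényi-min leakage is $\log\big(V(W\mid Y)/\max_w\mathbb P(W=w)\big)$ [Smi09]. We define the *advantage of randomization* on an instance as

$$A_k=\frac{\min_f V(W\mid f(X))}{\min_Q V(W\mid Y)}\ \ge 1 .$$

Thus $\log A_k$ is the difference between the optimal Rényi-min leakages of POP and PRP.

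When $W=X$ we also treat other orders [Ari77], [LKSC19]. For $1<\alpha\le\infty$, put $\gamma=1-1/\alpha$ and

$$V_\alpha(X\mid Y)=\sum_y\big\|\mathbb P(X=\cdot\,,Y=y)\big\|_\alpha,\qquad
\mathbb I_\alpha(X,Y)=\frac1\gamma\log\frac{V_\alpha(X\mid Y)}{\|p\|_\alpha}.$$

Then $\mathbb I_\infty$ is Rényi-min leakage. We write $\mathbb I_1$ for Shannon leakage, that is, mutual information. If $r(i\mid y)\ge0$ and $\sum_i r(i\mid y)\le1$ for every $y$, the inequalities of Hölder and Gibbs give

$$V_\alpha(X\mid Y)\ge \mathbb E\,[r(X\mid Y)^\gamma],\qquad \mathbb H(X\mid Y)\le \mathbb E\log\frac1{r(X\mid Y)}. \tag{III.1}$$

### B. Variations of the secret

We consider three kinds of secrets.

1. **File identity.** Here $W=X$.
2. **Server identity.** Several servers choose their schemes jointly, and each file belongs to exactly one of them. Here $W$ is a function of $X$.
3. **Arbitrary secrets.** The joint law of $(W,X)$ is unrestricted. For example, $W$ is a website and $X$ is a package that it pulls from a shared store.

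### C. Main results

Throughout, $\beta=1-2^{1-k}$.

**Theorem 1 (file identity).** *Let $W=X$.*

*(a) Let $k\ge2$ and $1\le\alpha\le\infty$. For every PRP scheme there is a POP scheme $f$ with*

$$\mathbb I_\alpha(X,f(X))\le\mathbb I_\alpha(X,Y)+\min\Big\{\frac{\alpha}{\alpha-1}\log\frac1\beta,\ (k+4)2^{1-k}\Big\},$$

*where the first term of the minimum is infinite for $\alpha=1$. In particular, $A_k\le1/\beta$.*

*(b) For $k\ge2$, the supremum of $A_k$ over all instances is $1/\beta$. Over instances with the common factor $c=2$, it is at least $1+2^{1-k}$. For $k=1$ and arbitrary ranges, there are instances with $A_1\ge\log m-2$.*

For monotone ranges, the optimal POP schemes of [SPPP22] and [RR21] therefore solve the randomized problem up to these errors, for all $k\ge2$ at once.

**Theorem 2 (server identity).** *If $W$ is a function of $X$ and $k\ge2$, then $A_k\le4/\beta\le8$.*

**Theorem 3 (arbitrary secrets).** *Fix $k\ge1$.*

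*(a) The supremum of $A_k$ over all secrets and all instances with monotone ranges is $2$. It is approached with the common factor $c=2$.*

*(b) Let $L=\log^{(k)}m$. As $m\to\infty$, the supremum of $A_k$ over all secrets and all instances with $m$ sizes is $O(L)$ and $\Omega\big(L/(\log L)^{k+1}\big)$. The implied constants depend only on $k$.*

## IV. Algorithms (and proofs)

This section proves the upper bounds. Each proof constructs a POP scheme and shows that an attacker who sees $Y$ can do nearly as well as one who sees its output.

### A. A rounding procedure

In this subsection the ranges $J_i$ may be any finite nonempty sets. Fix a distribution $\lambda_i$ on each $J_i$, which we call its *anchor*. For a nonempty set $C$ of files, define the *share* of $i\in C$ by

$$\sigma_i(C)=p_i^\alpha\Big/\sum_{j\in C}p_j^\alpha .$$

For $\alpha=\infty$, one most frequent file of $C$ has share $1$ and the others have share $0$.

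Repeat the following round until all files are assigned.

1. For each size $z$, let $C(z)$ be the set of unassigned files whose range contains $z$.
2. On the sizes with $C(z)\neq\emptyset$, form the Markov chain
$$P(z,z')=\sum_{i\in C(z)}\sigma_i(C(z))\,\lambda_i(z').$$
3. Draw $z$ from a stationary distribution of $P$, and pad all files of $C(z)$ to $z$.

This produces a random POP scheme $F$. No size is drawn twice, so the classes of $F$ are exactly the sets assigned in the rounds. Let $\sigma_i$ be the share of file $i$ in its class, and let $a_i=\mathbb E\,\sigma_i$.

**Observation 4.** *For every set $T$ of sizes, $\ \sum_{i:\,T\subseteq J_i}a_i\lambda_i(T)\le1$.*

*Proof.* Let $P_t$ be the chain of round $t$, and $\zeta_t$ the size drawn. Let $E_t$ be the event that round $t$ takes place and no earlier draw lies in $T$. A draw in $T$ assigns all remaining files with $T\subseteq J_i$. Hence

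$$\sum_{i:\,T\subseteq J_i}\sigma_i\lambda_i(T)\le\sum_t\mathbf 1[E_t]\,P_t(\zeta_t,T).$$

Both $E_t$ and $P_t$ are determined by the earlier rounds. Given those rounds, stationarity says that the expectation of $P_t(\zeta_t,T)$ is the probability that $\zeta_t\in T$. The right side therefore has expectation $\sum_t\mathbb P(E_t,\ \zeta_t\in T)$, and these events are disjoint. ∎

**Proposition 5.** *Let $T(Y)$ be any set of sizes determined by the observation, and put $\xi=\lambda_X(T(Y))\,\mathbf 1[T(Y)\subseteq J_X]$.*

*(a) If $\alpha>1$ and $\mathbb E[\xi^\gamma\mid X=i]\ge b>0$ for all $i$, then some POP scheme satisfies $V_\alpha(X\mid f(X))\le V_\alpha(X\mid Y)/b$.*

*(b) Some POP scheme satisfies $\mathbb I_1(X,f(X))\le\mathbb I_1(X,Y)+\mathbb E\log(1/\xi)$.*

*Proof.* Put $r(i\mid y)=a_i\lambda_i(T(y))\mathbf 1[T(y)\subseteq J_i]$. By Observation 4 we may use $r$ in (III.1), and $r(X\mid Y)=a_X\xi$.

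For (a), every outcome $f$ of the procedure has $V_\alpha(X\mid f(X))=\sum_ip_i\sigma_i^\gamma$. By concavity,

$$V_\alpha(X\mid Y)\ge b\sum_ip_ia_i^\gamma\ge b\;\mathbb E\sum_ip_i\sigma_i^\gamma .$$

For (b), run the procedure with $\alpha=1$. Every outcome has $\mathbb H(X\mid f(X))=\sum_ip_i\log(1/\sigma_i)$. By convexity,

$$\mathbb H(X\mid Y)\le\sum_ip_i\log\frac1{a_i}+\mathbb E\log\frac1\xi\le\mathbb E\sum_ip_i\log\frac1{\sigma_i}+\mathbb E\log\frac1\xi .$$

In both cases, some outcome is at least as good as the average. ∎

### B. File identity

Let $q_i(u)=\min\{y:Q_i([1..y])\ge u\}$ be the quantile function of $Q_i$. We may write $Y_j=q_X(U_j)$, where $U_1,\dots,U_k$ are uniform on $(0,1)$ and independent of each other and of $X$. Put

$$T(Y)=[\min\nolimits_jY_j\,..\,\max\nolimits_jY_j],\qquad I=[\min\nolimits_jU_j,\ \max\nolimits_jU_j].$$

Since ranges are intervals, $T(Y)\subseteq J_X$. Since $q_X$ is non-decreasing, it maps $I$ into $T(Y)$. In particular,

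$$\mathbb P\big(q_i(1/2)\in T(Y)\mid X=i\big)\ge\mathbb P(1/2\in I)=\beta. \tag{IV.1}$$

*Proof of Theorem 1(a).* Let $\lambda_i$ be the point mass at the median $q_i(1/2)$. By (IV.1), Proposition 5(a) applies with $b=\beta$. This gives the first bound.

For the second bound, put $\eta=2^{1-k}$. Let $\lambda$ be the distribution on $(0,1)$ that places mass $1-\eta$ at $1/2$ and spreads mass $\eta$ uniformly. Let $\lambda_i$ be its image under $q_i$. Then $\xi\ge\lambda(I)$, and $I$ is independent of $X$. Jensen's inequality gives

$$-\gamma^{-1}\log\mathbb E[\lambda(I)^\gamma]\le\mathbb E\log(1/\lambda(I)).$$

So for every $\alpha\ge1$, Proposition 5 bounds the additional leakage by $\mathbb E\log(1/\lambda(I))$.

With probability $1-\eta$ we have $1/2\in I$, and then $\lambda(I)\ge1-\eta$. Otherwise all $U_j$ lie in one half of $(0,1)$. Conditionally on this event, $\lambda(I)=\eta B/2$, where $B$ is distributed as the range of $k$ uniform variables. This is the law $\mathrm{Beta}(k-1,2)$, so $\mathbb E\ln(1/B)=\frac1{k-1}+\frac1k\le\frac32$. Therefore

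$$\mathbb E\ln\frac1{\lambda(I)}\le(1-\eta)\ln\frac1{1-\eta}+\eta\Big(k\ln2+\frac32\Big)\le\eta\Big(k\ln2+\frac52\Big).$$

This is at most $(k+4)\eta$ bits. ∎

For Rényi-min leakage the procedure is deterministic. It takes the most frequent unassigned file, and pads to the median of that file's distribution every unassigned file that can reach it.

### C. Server identity

We use the following rounding theorem [LST90], [ST93]. Suppose that items of weights $p_i$ are assigned fractionally to bins, with $x_{iz}\ge0$ and $\sum_zx_{iz}=1$. Then there is an integral assignment, using only pairs with $x_{iz}>0$, in which the load of each bin $z$ is at most $\sum_ip_ix_{iz}+\max\{p_i:x_{iz}>0\}$.

*Proof of Theorem 2.* Give each observation $y$ the mass $M(y)=\max_w\mathbb P(W=w,Y=y)$. Since $W$ is a function of $X$,

$$M(y)\ge p_i\,\mathbb P(Y=y\mid X=i)\quad\text{for all } i. \tag{IV.2}$$

Select all the sizes, one at a time. At each step, take an unselected size $z$ that maximizes the mass of the unclaimed observations $y$ with $z\in T(y)$. Let $z$ *claim* these observations, and let $\kappa_z$ be their mass. Every observation is claimed once, so $\sum_z\kappa_z=V(W\mid Y)$.

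Let $x_{iz}$ be the probability, given $X=i$, that $z$ claims $Y$. If $x_{iz}>0$ then $z\in J_i$. The sum of $p_ix_{iz}$ over the files of any one server is at most $\kappa_z$. We show that

$$\sum_{z:\ \kappa_z\ge\beta p_i/2}x_{iz}\ge\beta/2 . \tag{IV.3}$$

If no size has $\kappa_z<\beta p_i/2$, the sum is $1$. Otherwise, consider the moment just before the first such size is selected. By the greedy rule, the unclaimed $y$ with $q_i(1/2)\in T(y)$ then have mass less than $\beta p_i/2$. By (IV.2), their probability given $X=i$ is less than $\beta/2$. By (IV.1), observations of conditional probability at least $\beta/2$ have already been claimed. This proves (IV.3).

Discard the pairs $(i,z)$ with $\kappa_z<\beta p_i/2$, and rescale each row of $x$ to sum to $1$. Each server now places fractional load at most $2\kappa_z/\beta$ on $z$, using only files with $p_i\le2\kappa_z/\beta$. Apply the rounding theorem to each server separately. The resulting scheme has $\mathbb P(W=w,f(X)=z)\le4\kappa_z/\beta$ for all $w$ and $z$. Summing over $z$ completes the proof. ∎

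### D. Arbitrary secrets

**Observation 6.** *Suppose that $Y$ determines a list of at most $b$ sizes which, for every $i$, contains $f(i)$ with probability at least $\eta$ given $X=i$. Then $V(W\mid f(X))\le(b/\eta)\,V(W\mid Y)$ for every secret $W$.*

*Proof.* The attacker picks a uniform member of the list and makes the guess that is optimal for that value of $f(X)$. Given $(W,X)$, the member picked is $f(X)$ with probability at least $\eta/b$. ∎

We write $\operatorname{hull}(P)$ for the smallest interval containing the support of a distribution $P$, and $\operatorname{lcp}$ for the length of the longest common prefix of two strings.

*Proof of the upper bounds in Theorem 3.* For (a), put $g_0=0$ and $g_j=\min\{r_i:l_i>g_{j-1}\}$, with $\min\emptyset=\infty$. Pad to $g_j$ the files with $g_{j-1}<l_i\le g_j$. Their ranges contain $g_j$, and by monotonicity they lie in $(g_{j-1},g_{j+1}]$. Thus $Y_1$ leaves at most two candidates for $f(X)$, and Observation 6 gives $A_k\le2$.

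For (b), we construct two objects for each $j\ge0$ and each ordered domain of $N$ points. The first is a point $\Phi_j(P)\in\operatorname{hull}(P)$ for every distribution $P$ on the domain. The second is a list, computed from $j$ independent samples without knowledge of $P$. The list has at most $b_j(N)$ members and contains $\Phi_j(P)$ with probability at least $\eta_j$, where

$$b_0(N)=N,\quad b_j(N)=1+2b_{j-1}(\lceil\log N\rceil),\qquad \eta_0=1,\quad\eta_j=2^{-j-1}\eta_{j-1}.$$

Since $b_k(m)=O(\log^{(k)}m)$, the scheme $f(i)=\Phi_k(Q_i)$ then proves (b).

For $j=0$, take any point of the support and list the whole domain. For $j\ge1$, write the points as binary strings of length $h=\lceil\log N\rceil$, so that prefixes are intervals. The list contains $y_1$. If all of $y_2,\dots,y_j$ differ from $y_1$, compute the list of level $j-1$ on the domain $[0..h-1]$ from the numbers $\operatorname{lcp}(y_1,y_2),\dots,\operatorname{lcp}(y_1,y_j)$. For each member $e$ of that list, add both endpoints of the prefix of $y_1$ of length $e+1$.

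If $P$ has an atom of mass above $1/2$, let $\Phi_j(P)$ be that atom. It equals $y_1$ with probability above $1/2$.

Otherwise, start from the empty prefix and move to a heavier child until the mass is at most $1/2$. This reaches a prefix $D$ with $1/4<P(D)\le1/2$. Let $P'$ be the law of $\operatorname{lcp}(y,D)$ for $y\sim P$ conditioned on $y\notin D$, and let $e=\Phi_{j-1}(P')$. The prefix of $D$ of length $e+1$ contains a point of the support of $P$. It also misses one, because $e\ge\min\operatorname{supp}P'$. So one of its endpoints lies in $\operatorname{hull}(P)$, and we take that endpoint as $\Phi_j(P)$.

With probability at least $\frac14\,2^{-(j-1)}$, the sample $y_1$ lies in $D$ and the other samples lie outside $D$. Conditionally on this event, the $j-1$ prefix lengths are independent with law $P'$. The list then contains $\Phi_j(P)$ with probability at least $\eta_{j-1}$. ∎

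## V. Algorithms for further constraints

Proposition 5 also handles two other forms of the problem. In both, the secret is $X$.

### A. Average padding

Theorem 1 preserves the ranges, but it may increase the average bandwidth. The increase can be controlled for each file separately.

**Corollary 7.** *Let $k\ge2$ and $0<u<1$. For every PRP scheme $Q$ there is a POP scheme $f$ that adds to each file at most $1/(1-u)$ times its expected padding under $Q$, and satisfies*

$$V(X\mid f(X))\le\frac{V(X\mid Y)}{\max\{u^2/2,\ 1-3e^{-uk/12}\}}.$$

*Proof.* Shrink the range of file $i$ to $[l_i..q_i(u)]$. Under $Q_i$ the size is at least $q_i(u)$ with probability at least $1-u$. By Markov's inequality, every size in the new range meets the padding bound. We apply Proposition 5(a) with $\alpha=\infty$ in two ways.

First, let the anchor be the point $q_i(u/2)$, and let $T(Y)$ be the interval spanned by $Y_1$ and $Y_2$. Then $\xi=1$ whenever one of $U_1,U_2$ lies in $(0,u/2]$ and the other in $(u/2,u]$. This has probability $u^2/2$.

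Second, let the anchor be $q_i(u/4)$, and let $T(Y)$ run from the smallest observation to the $\lceil uk/2\rceil$-th smallest. Let $N_v$ count the $U_j$ that are at most $v$. Then $\xi=1$ whenever $1\le N_{u/4}<uk/2\le N_u$. By Chernoff bounds, these three inequalities fail with probabilities at most $e^{-uk/4}$, $e^{-uk/12}$ and $e^{-uk/8}$. ∎

### B. Whole pages

Suppose that $X$ is a page and that each observation is a vector of $d$ padded sizes. The range of a page is a product of $d$ intervals. A PRP scheme may correlate the $d$ paddings in any way, and a POP scheme fixes one vector for each page.

**Corollary 8.** *If $d\,2^{1-k}<1$, then $A_k\le1/(1-d\,2^{1-k})$.*

*Proof.* Let the anchor be the vector of coordinatewise medians, and let $T(Y)$ be the smallest box containing the $k$ observations. By (IV.1) and a union bound over the coordinates, Proposition 5(a) applies with $b=1-d\,2^{1-k}$. ∎

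Thus $1+\log(d/\varepsilon)$ or more loads of a page leave an advantage of at most $1/(1-\varepsilon)$.

## VI. Worst cases and Comparison

Two of our instances use only ranges of the forms $[1..j]$ and $[j..m]$. Such ranges arise from the common factor $c=2$: take $z_j=2(m+j)$, and files of sizes $m+j$ and $2(m+j)$ respectively. Admitting other sizes does not help a POP scheme. Indeed, any output can be replaced by the largest $z_j$ not exceeding it, or by $z_1$ if there is none, and this respects the ranges.

### A. File identity

*Proof of Theorem 1(b).* Take one file for each interval $J\subseteq[1..m]$. Give it range $J$ and frequency $|J|^k/\Delta$, where $\Delta$ normalizes the frequencies. Pad it uniformly on $J$. Every nonzero entry of the joint distribution of $(X,Y)$ equals $1/\Delta$, so $V(X\mid Y)=m^k/\Delta$.

Given $f$, build a tree of intervals with root $[1..m]$. The children of $J$ are the nonempty pieces left after removing $f(J)$. Distinct nodes have distinct padded sizes. Level $j$ has at most $2^j$ intervals, of total length at least $m-2^j$. By convexity,

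$$\frac{V(X\mid f(X))}{V(X\mid Y)}\ge\sum_{0\le j\le\log m}2^{j(1-k)}\Big(1-\frac{2^j}m\Big)^k .$$

For $k\ge2$ the right side tends to $1/\beta$ as $m\to\infty$. For $k=1$ it is at least $\log m-2$.

Now keep only the files whose ranges contain $1$ or $m$, and renormalize. Levels $0$ and $1$ of the tree are still present, so the ratio is at least $1+2^{1-k}(1-2/m)^k$. ∎

Theorem 1 depends on the ranges being intervals. Suppose instead that the ranges are all the $m/2$-subsets of $[1..m]$, with equal frequencies. Uniform padding gives $V(X\mid Y)\le2^k/n$, while every POP scheme uses more than $m/2$ sizes. Hence $A_k>m/2^{k+1}$.

### B. Arbitrary secrets

Fix $k$ and let $K$ be a large integer. Asymptotic notation refers to $K\to\infty$, with constants depending only on $k$. We build a secret for which any good POP scheme yields a cheap way of locating a point in the hull of a distribution from $k$ samples. We first show that locating such a point is expensive.

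**Hard distributions.** Put $m_0=K$, $m_j=K^{m_{j-1}}$ and $\mathcal Y_j=[0..m_j-1]$. For $j\ge1$, write the elements of $\mathcal Y_j$ as strings of $m_{j-1}$ digits in base $K$. Let $D_d(z)$ be the interval of strings that share their first $d$ digits with $z$. For a distribution $P$ on $\mathcal Y_{j-1}$ and $z\in\mathcal Y_j$, define

$$P^z=\sum_dP(d)\,\mathrm{Unif}(D_d(z)).$$

Let $\mathbf P_0$ be the point mass at a uniform element of $\mathcal Y_0$. Let $\mathbf P_j=(\mathbf P_{j-1})^z$ for an independent uniform $z\in\mathcal Y_j$.

We also define distributions $\nu_j$ on $j$-tuples from $\mathcal Y_j$, starting with $\nu_0$ on the empty tuple. To sample $\nu_j$, draw $(d_1,\dots,d_{j-1})\sim\nu_{j-1}$ and an independent uniform $y_j$. Then draw each $y_i$, $i<j$, independently and uniformly from $D_{d_i}(y_j)$.

**Decoders.** A *$j$-decoder* $R$ consists of symmetric functions $R_s:\mathcal Y_j^{\,j}\to[0,\Lambda]$, one for each $s\in\mathcal Y_j$, where $\Lambda=K^{7k}$. We write

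$$\operatorname{cost}(R)=\mathbb E_{y\sim\nu_j}\sum_sR_s(y),\qquad R_s(P)=\mathbb E_{y\sim P^{\otimes j}}R_s(y).$$

Put $\theta_k=1/2$ and $\theta_{j-1}=\theta_j/(2j)$. We say that $R$ *locates* $P$ if $R_s(P)\ge\theta_j$ for some $s\in\operatorname{hull}(P)$. Finally, put $\ell=1+\ln(\Lambda/\theta_0)=O(\log K)$.

**Observation 9.** *For $0\le j\le k$ and every $j$-decoder $R$,*

$$\mathbb P(R\text{ locates }\mathbf P_j)\le\frac jK+\frac{\ell^{\,j}\operatorname{cost}(R)}{\theta_0K}.$$

*Proof.* We use induction on $j$. For $j=0$, at most $\operatorname{cost}(R)/\theta_0$ of the $K$ points have $R_s\ge\theta_0$.

Let $j\ge1$. For $d=(d_1,\dots,d_{j-1})$, let $G_{s,d}(u)$ be the expectation of $R_s(y_1,\dots,y_{j-1},u)$ when the $y_i$ are independent and uniform on $D_{d_i}(u)$. Let $M_{s,d}(z)$ be the largest average of $G_{s,d}$ over an interval $D_e(z)$, $0\le e\le m_{j-1}$. For each $z$, define a $(j-1)$-decoder by

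$$R^z_e(d)=\max\{M_{s,d}(z):\ \operatorname{lcp}(s,z)=e,\ M_{s,d}(z)\ge\theta_{j-1}\},$$

where the maximum is over $s$, and $\max\emptyset=0$.

We first bound its cost. For uniform $z$, the averages of $G_{s,d}$ over $D_0(z),D_1(z),\dots$ form a nonnegative martingale. Call its mean $g_{s,d}$. Doob's inequality gives $\mathbb P(M_{s,d}\ge x)\le g_{s,d}/x$. Since $M_{s,d}\le\Lambda$,

$$\mathbb E\big[M_{s,d}\,\mathbf 1[M_{s,d}\ge\theta_{j-1}]\big]\le g_{s,d}+\int_{\theta_{j-1}}^{\Lambda}\frac{g_{s,d}}x\,dx\le\ell\,g_{s,d}.$$

Summing over $s$ and averaging over $d\sim\nu_{j-1}$ gives

$$\mathbb E_z\operatorname{cost}(R^z)\le\ell\operatorname{cost}(R). \tag{VI.1}$$

Next, fix $P$ on $\mathcal Y_{j-1}$ with $\operatorname{hull}(P)=[a..b]$. A sample from $(P^z)^{\otimes j}$ is obtained by drawing depths $d_1,\dots,d_j$ from $P$, and then each $y_i$ uniformly from $D_{d_i}(z)$. If $d_j$ is a largest depth, then $D_{d_i}(z)=D_{d_i}(y_j)$ for all $i$. Given the depths, the expectation of $R_s$ is then the average of $G_{s,d}$ over $D_{d_j}(z)$, which is at most $M_{s,d}(z)$. Summing over the $j$ possible positions of a largest depth and using symmetry,

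$$R_s(P^z)\le j\;\mathbb E_{d\sim P^{\otimes(j-1)}}M_{s,d}(z). \tag{VI.2}$$

Suppose that $R$ locates $P^z$, and let $s$ be the least witness. Since $\operatorname{hull}(P^z)=D_a(z)$, we have $e:=\operatorname{lcp}(s,z)\ge a$. The distribution $P^z$, and hence $s$, depends only on the first $b$ digits of $z$. Given these, digit $b+1$ of $z$ agrees with that of $s$ with probability $1/K$. When it disagrees, $e\in[a..b]$. In that case (VI.2) gives

$$R^z_e(P)\ge\theta_j/j-\theta_{j-1}=\theta_{j-1},$$

so $R^z$ locates $P$. Therefore

$$\mathbb P(R\text{ locates }\mathbf P_j)\le1/K+\mathbb P(R^z\text{ locates }\mathbf P_{j-1}).$$

Since $z$ is independent of $\mathbf P_{j-1}$, the induction hypothesis and (VI.1) finish the proof. ∎

The files of our instance will be finite samples, so we need to pass from samples to distributions. Put $t=K^7$. For a $t$-tuple $S$ from $\mathcal Y_k$, let $R_s[S]$ be the average of $R_s$ over the $\binom tk$ sub-tuples of $S$ of length $k$.

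**Observation 10.** *Let $K$ be large enough, let $R$ be a $k$-decoder, and let $P$ satisfy $\sum_sR_s(P)\le K^2$. Then there is a $t$-tuple $S$ from the support of $P$ such that, for every $s$,*

$$R_s[S]\ge1\ \Longrightarrow\ R_s(P)\ge1-2K^{-1/4}.$$

*Proof.* Put $N=t+K^6$, and regard $R(y)$ as a vector indexed by $s$. For $1\le j\le k$, call a $j$-tuple *heavy* if the expectation of $\|R\|_1$ exceeds $K^4N^{j-1}$ when the other $k-j$ arguments are drawn from $P$. Let $\tilde R(y)=R(y)$ if no sub-tuple of $y$, including $y$ itself, is heavy. Otherwise let $\tilde R(y)=0$.

Draw $N$ independent points from $P$. By Markov's inequality, the expected number of sets of positions that hold a heavy tuple is at most

$$\sum_{j=1}^kN^j\frac{K^2}{K^4N^{j-1}}\le2kK^5 .$$

Let $\bar R$ be the average of $\tilde R$ over all $k$-sets of positions. The terms of two disjoint $k$-sets are independent. If two $k$-sets share exactly $j\ge1$ positions, the expected inner product of their terms is $\mathbb E\|\tilde R^{(j)}\|_2^2$, where $\tilde R^{(j)}$ is the conditional expectation of $\tilde R$ given $j$ arguments. We always have $\|\tilde R^{(j)}\|_1\le K^4N^{j-1}$, and also $\mathbb E\|\tilde R^{(j)}\|_1\le K^2$. So this expected inner product is at most $K^6N^{j-1}$. Two random $k$-sets share exactly $j$ positions with probability at most $\binom kj(k/N)^j$. Hence

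$$\mathbb E\|\bar R-\mathbb E\bar R\|_2^2\le\sum_{j=1}^k\binom kj\Big(\frac kN\Big)^jK^6N^{j-1}\le\frac{(k+1)^k}K .$$

For large $K$, some outcome therefore has at most $K^6$ heavy sets and $\|\bar R-\mathbb E\bar R\|_2\le K^{-1/4}$. Delete $K^6$ positions, including one from each heavy set, and let $S$ be what remains. On the sub-tuples of $S$ we have $R=\tilde R$. So $R_s[S]\ge1$ implies $\bar R_s\ge\binom tk/\binom Nk=1-O(1/K)$. Finally, $R_s(P)\ge\mathbb E\bar R_s\ge\bar R_s-K^{-1/4}$. ∎

*Proof of the lower bounds in Theorem 3.*

**The files.** The admissible sizes are $\mathcal Y_k$. For (b), each $t$-tuple $S$ gives one file, with range $[\min S..\max S]$, and we put $\varepsilon=1/2$. For (a), each $S$ gives two files, with ranges $[0..\max S]$ and $[\min S..m_k-1]$, and we put $\varepsilon=K^{-1/2}$. In both cases, $Q$ pads a file of $S$ to the entry at a uniform position of $S$.

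**The secret.** Define a random map $\Pi$ on $k$-tuples as follows. Permute the tuple uniformly. Draw $k$ independent uniform labels from $[1..t]$. Replace every occurrence of the $j$-th distinct label by the $j$-th entry of the permuted tuple. If $y$ is a uniform sub-tuple of $S$, then $\Pi y$ is a sample with replacement from $S$. Put

$$\nu^*=(1-\varepsilon)\,\mathbb E\big[\mathbf P_k^{\otimes k}\big]+\varepsilon\,\nu_k,$$

and let $\nu$ be the law of $\Pi y$ for $y\sim\nu^*$. When $\mathbf P_0$ is the point mass at $0$, the distribution $\mathbf P_k$ has full support. Hence $\nu$ has full support.

For each nonempty set $C$ of files, let $(a^C_i)_{i\in C}$ attain

$$v(C)=\max\Big\{\sum_{i\in C}a_i:\ a\ge0,\ \ \sum_{i\in C}a_iQ_i^{\otimes k}(y)\le\nu(y)\text{ for all }y\Big\}. \tag{VI.3}$$

Let $\Delta=\sum_Cv(C)$. The values of the secret are the sets $C$, with $\mathbb P(W=C,X=i)=a_i^C/\Delta$ for $i\in C$. Every file has positive frequency, since $v(\{i\})>0$.

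The constraints in (VI.3) give $V(W\mid Y)\le1/\Delta$. Against a POP scheme $f$, the attacker who sees $s$ can guess $W=f^{-1}(s)$. With $v(\emptyset)=0$, it follows that

$$\frac{V(W\mid f(X))}{V(W\mid Y)}\ge\Gamma:=\sum_sv(f^{-1}(s)).$$

It remains to bound $\Gamma$ from below for every $f$.

**From $f$ to a decoder.** By linear programming duality applied to (VI.3), for each $s$ there is a function $\varphi_s\ge0$ on $k$-tuples with

$$\mathbb E_\nu\,\varphi_s=v(f^{-1}(s)),\qquad \mathbb E_{Q_i^{\otimes k}}\,\varphi_s\ge1\ \text{ whenever } f(i)=s.$$

Then $R_s(y)=\min\{\Lambda,\ \mathbb E\,\varphi_s(\Pi y)\}$ is a $k$-decoder, and

$$R_s[S]\ge1\quad\text{whenever } f \text{ pads a file of } S \text{ to } s. \tag{VI.4}$$

Without the truncation at $\Lambda$, this follows from the choice of $\Pi$. If some term of the average is truncated, that term alone suffices, because $\Lambda=t^k\ge\binom tk$. Moreover $\mathbb E_{\nu^*}\sum_sR_s\le\Gamma$, so

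$$\operatorname{cost}(R)\le\Gamma/\varepsilon,\qquad\mathbb E\sum_sR_s(\mathbf P_k)\le\Gamma/(1-\varepsilon). \tag{VI.5}$$

We may assume $\Gamma\le K$. Then $\mathbf P_k$ satisfies the hypothesis of Observation 10 with probability at least $1-2/K$.

**Part (b).** Suppose that $P$ satisfies this hypothesis, and take the tuple $S$ of Observation 10. Its file is padded to some $s\in\operatorname{hull}(P)$. By (VI.4), $R_s(P)\ge1/2$, so $R$ locates $P$. Observation 9 and (VI.5) now give

$$1-\frac2K\le\frac kK+\frac{2\ell^k\,\Gamma}{\theta_0K},\qquad\text{so}\qquad\Gamma=\Omega\big(K/(\log K)^k\big).$$

We have $\log m_1=K\log K$ and $m_{j-1}\le\log m_j\le m_{j-1}^2$. Hence $K\le\log^{(k)}m_k=O(K\log K)$. Given $m$, choose the largest $K$ with $m_k\le m$ and leave the extra sizes unused. Then $K\le L=O(K\log K)$, which yields $\Gamma=\Omega\big(L/(\log L)^{k+1}\big)$.

**Part (a).** We may assume $\Gamma\le2$, so that $\operatorname{cost}(R)\le2\sqrt K$. By Observation 9, $R$ locates $\mathbf P_k$ with probability $o(1)$. So with probability $1-o(1)$, the distribution $P=\mathbf P_k$ is not located and satisfies the hypothesis of Observation 10.

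For such a $P$, take the tuple $S$. Its two files are padded to sizes $s\le\max S$ and $s'\ge\min S$. By (VI.4), both $R_s(P)$ and $R_{s'}(P)$ are at least $1-2K^{-1/4}$. Since $P$ is not located, neither size lies in $\operatorname{hull}(P)$. Thus $s$ lies to the left of the hull and $s'$ to its right, and in particular $s\ne s'$. Therefore $\mathbb E\sum_sR_s(\mathbf P_k)\ge2-o(1)$, and (VI.5) gives $\Gamma\ge2-o(1)$. ∎

## VII. Future Work

Three gaps remain. For file identity with monotone ranges, the worst-case advantage lies between $1+2^{1-k}$ and $1/(1-2^{1-k})$. These differ by $O(4^{-k})$, and we have not determined the exact value. For server identity, we do not know whether the worst-case advantage tends to $1$ as $k$ grows. In Theorem 3(b), the two bounds differ by a power of $\log L$.

The instances of Section VI-B have tower-type size. They rule out better uniform bounds, but they say little about real catalogs. All our results also assume repeated transfers of one file or one page. Sessions that follow links between different files, as in [JRR24], need a separate analysis.

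## VIII. Conclusion

For a file that is observed $k\ge2$ times and padded within an interval, randomization reduces the probability of guessing the file by a factor of at most $1/(1-2^{1-k})$, and this constant is optimal. The existing deterministic algorithms for monotone ranges are therefore nearly optimal among all per-request schemes after a few repetitions.

The conclusion depends on the secret. A constant bound holds for $k\ge2$ when the secret is a function of the file. For arbitrary secrets and fixed $k$, the worst-case advantage is $2$ with monotone ranges, and $(\log^{(k)}m)^{1+o(1)}$ with arbitrary ranges.
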